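# Drift Control Makes Secure Aggregation Rare: The Key Cost of Private Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider federated learning with $K$ users, each holding $n$ records, and a parameter server (PS) against which every record must be differentially private. Secure aggregation recovers the accuracy of a trusted PS, but standard protocols run it in every round, each time with a fresh key. We show that, for smooth convex losses and arbitrary non-i.i.d. data, each user needs to take part in only $\mathrm{polylog}(Kn)$ secure aggregations during the entire training. Our scheme attains the optimal trusted-server excess empirical loss up to a constant, in an accelerated number of rounds, with public user sampling. In dimension $d$ it uses $\tilde O(d)$ key bits per user. We prove that every interactive protocol needs $\Omega(d)$ bits once there are enough users. We also determine the exact asymptotic trade-off between key rate, privacy and error when arbitrary gradient sequences are aggregated. There the key must grow linearly with the number of rounds, so the saving comes from the structure of the learning problem.**

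***Index Terms*—Federated learning, Rényi differential privacy, drift control, secure aggregation, secret key rate.**

## I. Introduction

In federated learning (FL) [2], users train a common model through a parameter server (PS) and keep their data. Two difficulties arise. Local gradients drift away from the global one when the data are non-i.i.d., which SCAFFOLD [3] corrects with control variates. The updates also reveal information about individual records, which calls for differential privacy (DP).

Chang, Seif and Tandon [1] addressed both difficulties by combining drift control, user sampling, and noise that decays as the gradients shrink (see also [4]). Their leakage bounds are quadratic in the fraction of sampled users. A gain of this kind requires the sampled set to be hidden, so it is unavailable against a PS that chooses the set. We ask what the same three ingredients can achieve against such a PS.

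For a Rényi privacy budget $\rho$, let

$$a=\frac{\sqrt d}{Kn\sqrt\rho}.\tag{1}$$

With a trusted PS, the optimal excess empirical loss is of order $a$ [5]. If the users share no secrets, it is about $\sqrt K a$ [6], [7]. The gap can be closed by secure aggregation with distributed noise [8], [9], by noise that cancels across users [10], [11], or by a shuffler [6], [12], [13].

These tools are normally applied round by round. Accelerated noisy gradient descent needs about $a^{-1/2}$ rounds, and information-theoretically secure summation consumes a key as long as the message each time [14]. In every earlier protocol known to us that attains the error $a$, the number of protected aggregations per user grows polynomially with $n$. Single-pass methods with temporally correlated noise [15] use each record once, but a user with many records still appears in many rounds. The lower bounds for secure aggregation in [16] and for shuffling in [17] concern a single sum. They leave open whether training must cost more than one sum.

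**Main Contributions:** We show that, up to logarithmic factors, it need not.

1. We give a scheme with excess loss $O(a)$ and $O(a^{-1/2})$ rounds in which each user joins $\mathrm{polylog}(Kn)$ secure sums (Theorems 1 and 2). It needs no similarity between users, no hidden sampling and no trusted user.
2. For arbitrary gradient sequences, we show that key rate $\mathsf r$ gives an optimal squared error of exactly $1+(K-1)e^{-2\mathsf r}$ times the trusted-server value, asymptotically (Theorem 3).
3. We show that the key length of our scheme is optimal up to logarithmic factors among all interactive protocols (Theorem 4 and Corollary 1).

The main new idea is to split the drift-corrected gradients into layers by norm and to give each layer its own cohort size. Several components are borrowed. Anchored control variates come from [18], gradient differences were used to lower sensitivity in [19], and the accelerated iteration is a variant of [20]. Dyadic splitting was used for private summation in [21], and Poisson-type noise in [9]. Theorem 3 combines the correlated noise of [10], [11] with Wyner's common information [22]. Our Fisher information bound is related to the score attack [23].

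## II. System Model & Problem Statement

User $k\in\{1,\dots,K\}$ holds an arbitrary dataset $\mathcal D_k$ of $n$ records. The goal is to minimize

$$F(w)=\frac1K\sum_{k=1}^Kf_k(w),\qquad f_k(w)=\frac1n\sum_{x\in\mathcal D_k}\ell(w;x),$$

over a closed convex subset $\mathcal W$ of the unit ball of $\mathbb R^d$. Each $\ell(\cdot;x)$ is convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla\ell(w;x)\|\le L$ on $\mathcal W$. As in [1], one constant bounds both quantities. We fix a minimizer $w^*$ and write $\Delta(w)=F(w)-F(w^*)$. Information is measured in nats.

**Definition 1** (Keyed protocol). *Before training, and independently of the data, public randomness $U$ and discrete keys $Z=(Z_1,\dots,Z_K)$ are drawn from some joint law. User $k$ receives $Z_k$. In each of finitely many rounds, a user may send any function of its data, its key, its private coins, $U$ and the earlier messages. The transcript $\Pi$ consists of $U$ and all messages. The PS sees $\Pi$, and its broadcasts and output are functions of $\Pi$. The key entropy is $H=H(Z\mid U)$.*

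There is a null record whose loss is zero. Two datasets are *neighbors* if one arises from the other by replacing one record with the null record. Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(P/Q)^\alpha$.

**Definition 2** (Rényi DP [24], [25]). *Let $\omega\ge2$. A protocol is $(\rho,\omega)$-private if $D_\alpha(\Pi(\mathcal D)\|\Pi(\mathcal D'))\le\alpha\rho$ for all neighbors $\mathcal D,\mathcal D'$ and all $1<\alpha\le\omega$.*

We call $\rho$ the privacy cost. Costs add under adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\delta$ costs $\delta^2/(2\sigma^2)$ [24]. We assume $\rho\le d$, so that $a\ge1/(Kn)$.

## III. Main Results & Discussions

We first describe the scheme, and then state its privacy and convergence guarantees. In this section $K\ge2$, and the scheme runs on the loss divided by $L$. Let $\Lambda=C_0\ln(Kn)$ for a sufficiently large universal constant $C_0$.

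Let $\mathrm{clip}_c$ be the projection onto the ball of radius $c$, and define the shell

$$\mathrm{sh}_c(u)=\mathrm{clip}_{2c}(u)-\mathrm{clip}_c(u).$$

The keys are used only in the following primitive.

**Lemma 1** (Secure sum). *Let each user $k$ in a cohort $\mathcal S$ hold a vector $v_k$ of dimension at most $d$ and norm at most $2$. Let $\sigma^2\ge1/(d(Kn)^4)$. There is a one-round procedure, using $O(d\ln(\omega Knd))$ key bits per member, with these properties.*

*(i) Except with probability $e^{-\Lambda}$, its output equals a random vector with mean $\sum_{k\in\mathcal S}v_k$ and variance at most $4\sigma^2$ per coordinate.*

*(ii) Moving one $v_k$ by a distance $\delta$ has privacy cost at most $2\delta^2/\sigma^2$, even given the key and coins of one other user.*

**Layered drift control:** Suppose that the current model $y$ and an anchor $\tilde w$ both have excess loss about $\lambda$. The corrected gradients $\nabla\ell(y;x)-\nabla\ell(\tilde w;x)$ then have mean square $O(\lambda)$. A few of them can still be large, so the noise cannot simply be scaled down.

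Consider instead their shell at scale $c$. Its sensitivity is proportional to $c$, so cohorts of about $Kc^2$ users keep its noise at the trusted-server level. Its average has norm $O(\lambda/c)$, so about $1/c^2$ cohorts, drawn at random times, keep its sampling error at $O(\lambda)$. The product is $K$: each layer costs about one participation per user, however many rounds there are.

This fails when a layer is concentrated at a few users. Such a user has many records in the layer, however, and can therefore reveal that fact privately. It sends the excess without a key, using local noise. Few users do so, which keeps their total noise small.

**One epoch:** The input is an anchor $\tilde w\in\mathcal W$ and a level $\lambda=2^{-j}$. Set

$$T=\lceil\sqrt{18/\lambda}\,\rceil,\qquad\eta=\frac3{\lambda T},\qquad m=\Lambda^7,\qquad\beta=\Lambda^5K\lambda.$$

For each layer $i=0,\dots,j$, set

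$$c_i=2^{-i},\qquad p_i=\tfrac16(i+1)^4c_i^2\le1,\qquad S_i=\lceil p_iK\rceil.$$

Let $\mathcal B=\{\beta,2\beta,4\beta,\dots\}\cap(0,1)$, and put $M_b=\Lambda^3b/(K\lambda)$ for $b\in\mathcal B$.

All users first run a secure sum of $\nabla f_k(\tilde w)$ with $\sigma^2=K^2\lambda^2/d$. Its output divided by $K$ is the global control variate $\hat g$. Starting from $w_0=z_0=\tilde w$, round $t=1,\dots,T$ has four steps.

1. *Layers.* With $\mu_t=3/(T+3t)$, the PS broadcasts $y_t=(1-\mu_t)w_{t-1}+\mu_tz_{t-1}$. For user $k$, define
$$r_{k,i}=\frac1n\sum_{x\in\mathcal D_k}\mathrm{sh}_{c_i}\big(\nabla\ell(y_t;x)-\nabla\ell(\tilde w;x)\big).$$

2. *Secure sums.* For each $i$, a $\mathrm{Poisson}(mK/(S_iT))$ number of independent uniform cohorts of size $S_i$ is drawn. Each runs a secure sum of $\mathrm{clip}_{c_i\beta}(r_{k,i})$ with
$$\sigma_i^2=m(i+1)^2c_i^2K^2\lambda^2/d.$$
Let $P_t$ be the total of all these outputs.

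3. *Open reports.* For each $k$, $i$ and $b\in\mathcal B$, user $k$ is asked for a $\mathrm{Poisson}(M_b/T)$ number of independent reports
$$\big(\|r_{k,i}\|,\ \mathrm{sh}_{c_ib}(r_{k,i})\big)+\mathcal N\Big(0,\frac{c_i^2b^2}{\Lambda d}I_{d+1}\Big).$$
The PS keeps the vector part if the scalar part exceeds $3c_ib/4$. Let $Q_{t,b}$ be the total of the kept vectors with parameter $b$.

4. *Update.* The PS sets
$$g_t=\hat g+\frac T{mK}P_t+\sum_{b\in\mathcal B}\frac T{KM_b}Q_{t,b},$$
$$z_t=\mathrm{proj}_{\mathcal W}(z_{t-1}-\eta g_t),\qquad w_t=(1-\mu_t)w_{t-1}+\mu_tz_t.$$

The epoch returns $w_T$.

The Poisson counts and cohorts of all epochs form the *schedule*. It is drawn in advance and is public. It is *overloaded* if, in some epoch, a user lies in more than $2m$ cohorts of one layer or is asked for more than $2M_b$ reports for one pair $(i,b)$.

---

**Algorithm 1: Private FL with layered drift control**

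1. Fix $w_{\rm init}\in\mathcal W$. If $a>1/30$, return $w_{\rm init}$. Otherwise let $J$ be the largest integer with $\lambda_*:=2^{-J}\ge15a$.
2. Draw the schedule. If it is overloaded, return $w_{\rm init}$. Otherwise issue independent keys for its secure sums.
3. Perform independent runs $\nu=0,\dots,J$ in parallel. Run $\nu$ starts at $w_{\rm init}$ and executes epochs $j=1,\dots,J-\nu$, each anchored at the previous output. Call its result $w^{(\nu)}$.
4. For each $\nu$, all users run a secure sum of $f_k(w^{(\nu)})-f_k(w_{\rm init})$ with $\sigma=2^{\nu/4}K\lambda_*$. Let $\hat F_\nu$ be its output divided by $K$.
5. Return $\hat w=w^{(\hat\nu)}$, where $\hat\nu$ minimizes $\hat F_\nu+2^\nu\lambda_*$.

---

As in [1], the noise decays geometrically during training, here from one epoch to the next.

### A. Privacy Analysis

**Theorem 1.** *Algorithm 1 is $(\rho,\omega)$-private. This remains true if a record may be replaced by any other record, and if the PS also learns the data, key and coins of one other user. Each user takes part in $O(\ln^{10}(Kn))$ secure sums and holds*

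$$O\big(d\,\ln^{10}(Kn)\,\ln(\omega Knd)\big)$$

*key bits.*

Lemma 1 and Theorem 1 are proved in Appendix A. The proof conditions on the schedule, so it uses no amplification by sampling.

### B. Convergence Analysis

**Theorem 2.** *On every dataset, Algorithm 1 uses $O(1+a^{-1/2})$ rounds and satisfies*

$$\mathbb E\,F(\hat w)-F(w^*)\le C\,L\min\Big\{1,\frac{\sqrt d}{Kn\sqrt\rho}\Big\}$$

*for a universal constant $C$.*

The proof is in Appendix B. Up to constants, the error and the number of rounds equal those of accelerated noisy gradient descent with a trusted PS. The number of secure aggregations per user falls from $(Kn)^{1/2}(\rho/d)^{1/4}$ to $\mathrm{polylog}(Kn)$.

Each user also sends $\tilde O(n\sqrt{\rho/d})$ open reports, which need neither a key nor coordination with other users. If $n\le\sqrt{d/\rho}$, then $\mathcal B$ is always empty, and each user transmits only $\mathrm{polylog}(Kn)$ times in total.

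## IV. Fundamental Limits

We first ask what is possible without using the structure of the loss. In the *$R$-round aggregation problem*, a record is a list of $R$ arbitrary vectors in the unit ball of $\mathbb R^d$, and the null record is zero. The PS estimates the average record $\bar x\in\mathbb R^{dR}$. The error is $\frac1R\mathbb E\|\hat x-\bar x\|^2$, maximized over datasets. The protocol may use any amount of interaction.

**Theorem 3.** *Fix $K\ge2$, $R$, $\rho$, $\omega$ and $\mathsf r\ge0$. Let $\mathsf E$ be the infimum of the error over $(\rho,\omega)$-private keyed protocols with $H\le(K-1)dR\,\mathsf r$. As $d\to\infty$ and $n/\sqrt d\to\infty$,*

$$\mathsf E=(1+o(1))\,\frac{dR}{2K^2n^2\rho}\,\Big(1+(K-1)e^{-2\mathsf r}\Big).\tag{2}$$

At $\mathsf r=0$, this is the error of independent Gaussian noise at the users. As $\mathsf r\to\infty$, it becomes the error of a trusted PS. For $K=40$, key rates of $0,1,2,3$ and $4$ bits give errors of $40$, $10.75$, $3.44$, $1.61$ and $1.15$ times the trusted value.

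To come within a constant of a trusted PS, a general-purpose aggregator therefore needs about $\frac12Rd\ln K$ nats per user. Theorem 1 removes the factor $R$ for learning. The next result shows that the factor $d$ must stay.

**Theorem 4.** *There is a universal $c_0\in(0,1]$ with the following property. Let $K\ge1$ and $d\ge\ln K$. There is a loss satisfying the assumptions of Section II such that every $(\rho,\omega)$-private keyed protocol with $H\le Kd\ln K$ has, on some dataset,*

$$\mathbb E\,\Delta(\hat w)\ge c_0L\,\frac{\min\{1,Ka\}}{\sqrt K}\,e^{-2H/(Kd)}.\tag{3}$$

Theorems 3 and 4 are proved in Appendix C. A single user holding all $Kn$ records can simulate any keyed protocol with private coins. Applying (3) to that user gives the lower bound $c_0L\min\{1,a\}$ for every key length. The error in Theorem 2 is thus optimal up to a constant. Rearranging (3) gives the following.

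**Corollary 1.** *Let $d\ge\ln K$ and $A\ge1$. Every $(\rho,\omega)$-private keyed protocol with worst-case excess loss at most $ALa$ has*

$$\frac HK\ge\frac d4\ln\min\Big\{K,\frac{Kn^2\rho}d\Big\}-\frac d2\ln\frac A{c_0}.$$

*Hence, once $\min\{K,Kn^2\rho/d\}$ exceeds a universal constant, the accuracy of Theorem 2 costs $\tilde\Theta(d)$ key bits per user.*

## V. Conclusion

For smooth convex losses, drift control reduces the secure aggregation needed for a whole training run to that needed for one gradient, up to logarithmic factors. For general gradient sequences, (2) gives the exact asymptotic price in every round.

The results concern the empirical loss and users who follow the protocol and do not drop out. Key length is a constraint only for information-theoretic privacy, while the number of secure sums matters also with pseudorandom keys. We did not optimize the constants or the power of the logarithm, and they are too large for direct use. Reducing them, and treating nonsmooth losses, remain open.

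## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $S=|\mathcal S|$, and set

$$s=\frac{\sigma^2}{4S\omega},\qquad q=\Big\lceil\frac{4e^{\Lambda/2}\sqrt{S^2+d\sigma^2}}s\Big\rceil.$$

Then $\ln q=O(\ln(\omega Knd))$. For each coordinate $l$, user $k$ draws a Poisson count with mean $3\sigma^2/(Ss^2)+v_{k,l}/s$. This mean lies between $2\sigma^2/(Ss^2)$ and $4\sigma^2/(Ss^2)$.

The keys are uniform vectors over $\mathbb Z_q$ conditioned on summing to zero. Each user sends its counts plus its key modulo $q$. The PS adds the messages and lifts each coordinate to the representative nearest to $3\sigma^2/s^2$. It subtracts $3\sigma^2/s^2$ and multiplies by $s$.

Let $Y$ be the result of the last two operations applied to the true total counts. It has the mean and variance stated in (i). The output equals $Y$ unless $\|Y\|\ge sq/2$. Since $\mathbb E\|Y\|^2\le4S^2+4d\sigma^2$, Markov's inequality proves (i).

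For (ii), condition on the key and coins of the other user. The remaining members form at least half of the cohort. Their messages are uniform subject to their sum, so they are a randomized function of their total counts. These totals are independent Poisson variables with means at least $\sigma^2/s^2$.

A change $\delta_l$ in coordinate $l$ turns a mean $\kappa$ into $\kappa(1+u)$, where $u=\delta_l/(s\kappa)$ and $|u|\le4s/\sigma^2\le1/\omega$. The divergence between the two Poisson laws is

$$D_\alpha=\frac{\kappa\,[(1+u)^\alpha-1-\alpha u]}{\alpha-1}.$$

For $2\le\alpha\le\omega$, Taylor's theorem bounds this by $\frac e2\alpha\kappa u^2$. For $\alpha<2$ it is at most $D_2=\kappa u^2$. Finally $\kappa u^2\le\delta_l^2/\sigma^2$, and we sum over $l$. ∎

*Proof of Theorem 1.* Both $\mathrm{clip}_c$ and $\mathrm{sh}_c$ have the form $u\mapsto\psi(\|u\|)u/\|u\|$, where $\psi\ge0$ is $1$-Lipschitz and $\psi(0)=0$. By the law of cosines, such a map is $1$-Lipschitz. Also $\|\mathrm{sh}_c(u)\|\le c$. Replacing one record therefore moves $r_{k,i}$, its norm, and each of its clips and shells by at most $2c_i/n$.

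Condition on the schedule and on the information of the colluding user. If the schedule is overloaded, nothing is released. Otherwise the transcript is an adaptive composition of secure sums and reports. Only those involving the owner of the changed record have a cost.

Put $\varrho_\lambda=d/(Kn\lambda)^2$. An epoch at level $\lambda$ has three costs.

- The control variate costs at most $2(2/n)^2d/(K\lambda)^2=8\varrho_\lambda$.
- The layer sums cost at most
$$\sum_i2m\cdot\frac{2(2c_i/n)^2}{\sigma_i^2}=\sum_i\frac{16\varrho_\lambda}{(i+1)^2}\le32\varrho_\lambda.$$
- A report has squared sensitivity at most $8c_i^2/n^2$, so it costs at most $4\Lambda d/(nb)^2$. There are at most $J+1\le\Lambda$ layers, so all reports cost at most
$$\Lambda\sum_{b\in\mathcal B}2M_b\frac{4\Lambda d}{n^2b^2}=8\Lambda^5\varrho_\lambda\sum_{b\in\mathcal B}\frac{K\lambda}b\le16\varrho_\lambda.$$

An epoch thus costs at most $56\varrho_\lambda$. Summing the geometric series over epochs and runs gives at most $56\cdot\frac{16}9\varrho_{\lambda_*}\le100\varrho_{\lambda_*}$.

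Step 4 has sensitivity $4/n$ and costs at most $\sum_\nu32\cdot2^{-\nu/2}\varrho_{\lambda_*}\le110\varrho_{\lambda_*}$. The total is at most $210\rho a^2/\lambda_*^2\le\rho$.

There are at most $\Lambda$ runs, $\Lambda$ epochs per run and $\Lambda$ layers per epoch. Each user therefore joins at most $2m\Lambda^3+\Lambda^2+\Lambda=O(\Lambda^{10})$ secure sums. Since $c_i\ge\lambda\ge1/(Kn)$, Lemma 1 applies to all of them and gives the key length. ∎

## Appendix B: Proof of Theorem 2

Take $L=1$. Then $\Delta\le2$ on $\mathcal W$, so we may assume $a\le1/30$. The number of rounds is $\sum_{j\le J}O(2^{j/2})=O(a^{-1/2})$.

**An ideal execution.** Run the algorithm with the same randomness and three changes:

- Overload is ignored.
- Every secure sum returns the vector $Y$ from the proof of Lemma 1.
- Scalar noise of magnitude at least $c_ib/4$ in a report is replaced by zero.

Overload involves at most $2K\Lambda^4$ Poisson variables, each with mean at least $\Lambda$. Each exceeds twice its mean with probability at most $e^{-\Lambda/3}$. The expected numbers of secure sums and reports are at most $2K\Lambda^{10}$ and $Kn\Lambda^7$. So the two executions differ with probability at most

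$$2K\Lambda^4e^{-\Lambda/3}+2K\Lambda^{10}e^{-\Lambda}+2Kn\Lambda^7e^{-\Lambda/32}\le\frac1{Kn}\le a,$$

for large $C_0$. It suffices to analyze the ideal execution. Its iterates do not depend on the future of the schedule, so we may expose the schedule one round at a time.

In round $t$ of an epoch, define

$$V_{k,t}=\frac1n\sum_{x\in\mathcal D_k}\|\nabla\ell(y_t;x)-\nabla\ell(\tilde w;x)\|^2,\qquad V_t=\frac1K\sum_kV_{k,t}.$$

**Lemma 2.** *Let $B=\lambda+\|\hat g-\nabla F(\tilde w)\|$. Given the past, $g_t$ has mean within $B$ of $\nabla F(y_t)$, and its total variance is at most*

$$T\Big(40\lambda^2+\frac{5\lambda V_t}\Lambda+\frac{V_t^2}{6\Lambda^2}\Big).$$

*Proof.* Since $\|\mathrm{sh}_c(u)\|\le c\,\mathbf 1\{\|u\|>c\}\le\|u\|^2/c$, we have

$$\|r_{k,i}\|\le\min\{c_i,\ V_{k,t}/c_i\}.\tag{4}$$

A sum of a $\mathrm{Poisson}(\kappa)$ number of independent copies of $Y$ has mean $\kappa\,\mathbb EY$ and total variance $\kappa\,\mathbb E\|Y\|^2$. Given the past, the different families of sums and reports are independent.

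*Secure sums.* Fix $i$ and let $v_k=\mathrm{clip}_{c_i\beta}(r_{k,i})$. This layer contributes $\frac1K\sum_kv_k$ to the mean of $g_t$. By (4),

$$\frac1K\sum_k\|v_k\|^2\le\beta V_t,\qquad\frac1K\sum_k\|v_k\|\le\frac{V_t}{c_i}.$$

The norms at two users sampled without replacement have nonpositive covariance. One output $Y$ therefore satisfies

$$\mathbb E\|Y\|^2\le S_i\beta V_t+S_i(S_i-1)\frac{V_t^2}{c_i^2}+4d\sigma_i^2.$$

The layer contributes $\frac T{mKS_i}\mathbb E\|Y\|^2$ to the variance. Since $S_i-1\le p_iK\le S_i$, this is at most

$$T\Big(\frac{\lambda V_t}{\Lambda^2}+\frac{(i+1)^4V_t^2}{6\Lambda^7}+\frac{24\lambda^2}{(i+1)^2}\Big).$$

The sum over at most $\Lambda$ layers is at most $T\big(\lambda V_t/\Lambda+V_t^2/(6\Lambda^2)+40\lambda^2\big)$.

*Open reports.* Let $Y$ be the vector part of a report if it is kept, and zero otherwise. A nonzero shell means $\|r_{k,i}\|>c_ib$, and then the report is always kept. The vector noise is independent of this decision. Hence $\mathbb EY=\mathrm{sh}_{c_ib}(r_{k,i})$.

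A report is kept only if $\|r_{k,i}\|>c_ib/2$. By (4),

$$\mathbb E\|Y\|^2\le2c_i^2b^2\,\mathbf 1\{\|r_{k,i}\|>c_ib/2\}\le4bV_{k,t}.$$

One pair $(i,b)$ thus contributes at most $\sum_k4TbV_{k,t}/(K^2M_b)=4T\lambda V_t/\Lambda^3$ to the variance. There are at most $\Lambda^2$ pairs, which proves the variance bound.

*Mean.* The clips and shells telescope:

$$\mathrm{clip}_{c_i\beta}(r_{k,i})+\sum_{b\in\mathcal B}\mathrm{sh}_{c_ib}(r_{k,i})=r_{k,i},\qquad\sum_{i=0}^j\mathrm{sh}_{c_i}(u)=u-\mathrm{clip}_\lambda(u)\quad(\|u\|\le2).$$

So the mean of $g_t$ is within $\lambda$ of $\hat g+\nabla F(y_t)-\nabla F(\tilde w)$. ∎

Let $A_t=1/\lambda+t\eta$. Then $\mu_t=\eta/A_t$, $A_T=4/\lambda$ and $\eta^2\le A_t/2$. Define

$$\Phi_t=A_t\Delta(w_t)+\tfrac12\|z_t-w^*\|^2,$$

and call the epoch *stable* if $\Phi_t\le\Lambda/18$ for all $0\le t\le T$.

**Lemma 3.** *Given the anchor $\tilde w$, let $\Gamma=\Delta(\tilde w)/\lambda+434$. Then*

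$$\Pr(\text{not stable})\le18\Gamma/\Lambda,\qquad\mathbb E[\Delta(w_T)\mathbf 1_{\rm stable}]\le\lambda\Gamma/4.$$

*Proof.* We have $w_t-y_t=\mu_t(z_t-z_{t-1})$ and $A_tw_t=A_{t-1}w_{t-1}+\eta z_t$. Smoothness at $y_t$, followed by convexity at $w_{t-1}$ and $w^*$, gives

$$A_t\Delta(w_t)\le A_{t-1}\Delta(w_{t-1})+\eta\langle\nabla F(y_t),z_t-w^*\rangle+\tfrac14\|z_t-z_{t-1}\|^2.$$

The projection step gives

$$\eta\langle g_t,z_t-w^*\rangle\le\tfrac12\|z_{t-1}-w^*\|^2-\tfrac12\|z_t-w^*\|^2-\tfrac12\|z_t-z_{t-1}\|^2.$$

Let $\xi_t$ be $g_t$ minus its conditional mean. Combine the two inequalities, using $\|z_t-w^*\|\le2$ and $-\eta\langle\xi_t,z_t-z_{t-1}\rangle\le\eta^2\|\xi_t\|^2+\frac14\|z_t-z_{t-1}\|^2$. This yields

$$\Phi_t\le\Phi_{t-1}+2\eta B+\eta^2\|\xi_t\|^2-\eta\langle\xi_t,z_{t-1}-w^*\rangle.\tag{5}$$

Next we bound $V_t$. A convex $1$-smooth loss satisfies

$$\|\nabla\ell(w;x)-\nabla\ell(w^*;x)\|^2\le2\big[\ell(w;x)-\ell(w^*;x)-\langle\nabla\ell(w^*;x),w-w^*\rangle\big].$$

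For $w\in\mathcal W$, optimality of $w^*$ bounds the average of the right side over all records by $2\Delta(w)$. Also $\|y_t-w_{t-1}\|^2\le36/T^2\le2\lambda$. Passing from $y_t$ to $\tilde w$ through $w_{t-1}$ and $w^*$ gives

$$V_t\le3\big(2\lambda+2\Delta(w_{t-1})+2\Delta(\tilde w)\big)\le6\lambda(1+\Phi_{t-1}+\Phi_0).$$

Let $\tau$ be the first $t\ge0$ with $\Phi_t>\Lambda/18$, or $T$ if there is none. For $1\le t\le\tau$ we have $V_t\le\Lambda\lambda$, so Lemma 2 bounds the conditional variance by $46T\lambda^2$. Lemma 1 gives $\mathbb EB\le3\lambda$. Summing (5) up to $\tau$,

$$\mathbb E\Phi_\tau\le\Big(\frac{\Delta(\tilde w)}\lambda+2\Big)+18+414=\Gamma.$$

The first claim is Markov's inequality. The second holds because $\Phi_\tau\ge4\Delta(w_T)/\lambda$ in a stable epoch. ∎

**One run.** Let $\tilde w_j$ be the output of epoch $j$, with $\tilde w_0=w_{\rm init}$. Let $G_j$ be the event that epochs $1,\dots,j$ are stable, and put $x_j=2^j\,\mathbb E[\Delta(\tilde w_j)\mathbf 1_{G_j}]$.

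Then $x_0\le2$, and Lemma 3 gives $x_j\le(2x_{j-1}+434)/4$. Hence $x_j\le217$ for all $j$. Lemma 3 also gives $\Pr(G_{j-1}\setminus G_j)\le18\cdot868/\Lambda$. Since $J\le\log_2(Kn)$, these probabilities sum to at most $1/8$ for large $C_0$.

Call run $\nu$ successful if $\Delta(w^{(\nu)})\le1736\cdot2^\nu\lambda_*$. By Markov's inequality, each run succeeds with probability at least $3/4$. Run $J$ always succeeds.

**Selection.** Let $\nu^*$ be the first successful run. The runs are independent, so $\Pr(\nu^*\ge\nu)\le4^{-\nu}$ and $\mathbb E2^{\nu^*}\le2$.

Let $\zeta_\nu$ be the error of $\hat F_\nu$. Then $\mathbb E\zeta_\nu^2\le4\cdot2^{\nu/2}\lambda_*^2$. The inequality $(|\zeta|-u)_+\le\zeta^2/(4u)$ gives

$$\mathbb E(|\zeta_\nu|-2^\nu\lambda_*)_+\le2^{-\nu/2}\lambda_*.$$

Comparing the penalized scores of $\hat\nu$ and $\nu^*$, we obtain

$$\Delta(\hat w)\le1738\cdot2^{\nu^*}\lambda_*+2\sum_\nu(|\zeta_\nu|-2^\nu\lambda_*)_+.$$

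The expectation is $O(\lambda_*)$, and $\lambda_*<30a$. ∎

## Appendix C: Proofs of Theorems 3 and 4

Write $\mathsf h$ for differential entropy and $\mathrm{mmse}(Y\mid W)=\mathbb E\|Y-\mathbb E[Y\mid W]\|^2$. We use three standard facts.

**(F1)** For $Y\in\mathbb R^N$, we have $\mathsf h(Y\mid W)\le\frac N2\ln\big(2\pi e\,\mathrm{mmse}(Y\mid W)/N\big)$. In particular, if $Y\sim\mathcal N(0,vI_N)$, then $\mathrm{mmse}(Y\mid W)\ge Nv\,e^{-2I(Y;W)/N}$.

**(F2)** Suppose $Y\in\mathbb R^N$ has finite variance and a smooth conditional density $\varphi$ with $\mathbb E\|\nabla\ln\varphi(Y\mid W)\|^2=\mathsf J$. Then $\mathsf h(Y\mid W)\ge\frac N2\ln(2\pi eN/\mathsf J)$. This is Stam's inequality [26], averaged over $W$ by Jensen's inequality.

**(F3)** For $G\sim\mathcal N(0,I_d)$ and $u\ge1$, Gaussian concentration gives $\mathbb E(\|G\|-u\sqrt d)_+^2\le2e^{-(u-1)^2d/2}$.

Both converses use the following random datasets. Draw independent $\theta_k\sim\mathcal N(0,sI_N)$ and $\xi_{k,i}\sim\mathcal N(0,I_N)$, and set $X_{k,i}=\theta_k+\xi_{k,i}$ for $i\le n_0\le n$. Record $i$ of user $k$ is a fixed function of $X_{k,i}$. The other records are null. Let $\varphi(\theta\mid\Pi)$ be the posterior density of $\theta=(\theta_1,\dots,\theta_K)$.

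**Lemma 4.** *For every $(\rho,\omega)$-private keyed protocol:*

*(a) $I(X;\Pi\mid\theta)\le Kn_0\rho$.*

*(b) $\mathbb E\|\nabla_\theta\ln\varphi(\theta\mid\Pi)\|^2\le K(N/s+2n_0^2\rho)$.*

*(c) Given $(\Pi,Z)$, the pairs $(\theta_k,X_k)$ are independent across users.*

*Proof.* Letting $\alpha\downarrow1$ shows that neighboring transcripts have Kullback–Leibler divergence at most $\rho$. Compare with the transcript in which record $(k,i)$ is null. This shows that the mutual information between $X_{k,i}$ and $\Pi$, given $\theta$ and all other $X$'s, is at most $\rho$. The $X$'s are independent given $\theta$, so the bound also holds given $\theta$ and any subset of the others. The chain rule gives (a).

In particular $I(\xi_{k,i};\Pi,\theta)\le\rho$. By (F1),

$$\mathbb E\|\mathbb E[\xi_{k,i}\mid\Pi,\theta]\|^2\le N(1-e^{-2\rho/N})\le2\rho.$$

The posterior is a mixture of the Gaussian densities of $\theta$ given $X$, which share one covariance. It is therefore smooth, and differentiating under the integral gives

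$$\nabla_{\theta_k}\ln\varphi(\theta\mid\Pi)=-\frac{\theta_k}s+\sum_{i\le n_0}\mathbb E[\xi_{k,i}\mid\Pi,\theta].$$

The two terms are orthogonal in $L^2$. The triangle inequality for the second term gives (b).

For (c), the triples formed by $\theta_k$, $X_k$ and the coins of user $k$ are independent given $(U,Z)$. Given the earlier messages, each new message is a function of one triple. Conditioning on it preserves independence. ∎

### Converse of Theorem 3

Let $N=dR$ and $\chi=1+(K-1)e^{-2\mathsf r}$. Fix $s>0$ and let $n_0=\min\{n,\lceil d^{2/3}\rceil\}$. Split $\theta$ orthogonally into $\theta_\parallel=K^{-1/2}\sum_k\theta_k$ and a component of dimension $(K-1)N$.

Let $N\mathsf J_1$ and $(K-1)N\mathsf J_2$ be the mean squares of the corresponding parts of the posterior score. By Lemma 4(b),

$$\mathsf J_1+(K-1)\mathsf J_2\le K\big(1/s+2n_0^2\rho/N\big).\tag{6}$$

Let $\mathsf v=\mathrm{mmse}(\theta_\parallel\mid\Pi)/N$. Integration by parts and the Cauchy–Schwarz inequality give $\mathsf v\mathsf J_1\ge1$. Scaling the two components by $\sqrt{\mathsf J_1}$ and $\sqrt{\mathsf J_2}$ and applying (F2) gives

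$$\mathsf h(\theta\mid\Pi)\ge\frac N2\ln\frac{2\pi e}{\mathsf J_1}+\frac{(K-1)N}2\ln\frac{2\pi e}{\mathsf J_2}.$$

By Lemma 4(c),

$$\mathrm{mmse}(\theta\mid\Pi,Z)=K\,\mathrm{mmse}(\theta_\parallel\mid\Pi,Z)\le KN\mathsf v.$$

So (F1) gives $\mathsf h(\theta\mid\Pi,Z)\le\frac{KN}2\ln(2\pi e\mathsf v)$. The two entropies differ by $I(\theta;Z\mid\Pi)\le H\le(K-1)N\mathsf r$. With $y=\mathsf v\mathsf J_1\ge1$, this means $\mathsf v\mathsf J_2\ge e^{-2\mathsf r}y^{-1/(K-1)}$. Hence

$$\mathsf v\big(\mathsf J_1+(K-1)\mathsf J_2\big)\ge y+(K-1)e^{-2\mathsf r}y^{-1/(K-1)}\ge\chi,$$

because the middle expression is nondecreasing for $y\ge1$. Let $\bar\theta=\frac1K\sum_k\theta_k$. Since $n_0^2/d\to\infty$, (6) gives

$$\mathrm{mmse}(\bar\theta\mid\Pi)=\frac{N\mathsf v}K\ge(1-o(1))\frac{N^2\chi}{2K^2n_0^2\rho}.\tag{7}$$

To form the records, divide each of the $R$ blocks of $X_{k,i}$ by $\varsigma=\sqrt{(1+2s)d}$ and clip it to the unit ball. By (F3), the clipping error is exponentially small in $d$. Therefore

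$$\mathbb E\|(n\varsigma/n_0)\bar x-\bar\theta\|^2=O(d/n_0).$$

This is negligible against (7), since $n_0/d\to0$. The triangle inequality in $L^2$ now gives

$$\frac1R\,\mathbb E\|\hat x-\bar x\|^2\ge(1-o(1))\frac{dR\,\chi}{2(1+2s)K^2n^2\rho}.$$

Let $s\downarrow0$. ∎

### Achievability of Theorem 3

For $\mathsf r=0$, each user adds independent Gaussian noise to its average record. Otherwise fix $0<\mathsf r'<\mathsf r$ and $\rho'<\rho$, and set

$$\chi'=1+(K-1)e^{-2\mathsf r'},\qquad\sigma^2=\frac{R\chi'}{2Kn^2\rho'}.$$

User $k$ sends its average record plus a mask $W_k$ plus private noise $\mathcal N(0,\sigma^2I_N)$. The masks sum to zero, and the PS averages the messages. The error is $d\sigma^2/K=dR\chi'/(2K^2n^2\rho')$.

First take ideal masks. In each coordinate, independently, let them be Gaussian with covariance $\sigma^2(e^{2\mathsf r'}-1)(I_K-\mathbf 1\mathbf 1^\top/K)$. The inverse covariance of the total noise then has diagonal entries $\chi'/(K\sigma^2)$. The sensitivity is $\sqrt R/n$, so $D_\alpha\le\alpha\rho'$ for all $\alpha>1$. The mutual information between the masks and the total noise is $(K-1)\mathsf r'$ per coordinate.

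We now use the soft covering lemma [22], [27]. It states the following for a memoryless channel. Draw $\lfloor e^{N\mathsf R}\rfloor$ input words of length $N$ with i.i.d. letters, where $\mathsf R$ exceeds the mutual information per letter. Then the output law for a uniformly chosen word approaches the i.i.d. output law in expected total variation.

Hence there are codebooks of at most $e^{(K-1)N\mathsf r}$ zero-sum masks whose total noise is within $o(1)$ of the ideal noise in total variation. The key is a uniformly chosen codeword. The error is unchanged.

It remains to transfer the privacy guarantee. Let $P,Q$ be neighboring transcript laws, and let $P',Q'$ be their ideal versions. Given the key, the scheme is a Gaussian mechanism of cost at most $K\rho'$. So for fixed $\alpha$ we have $\mathbb E_Q(P/Q)^{2\alpha}\le C_\alpha$, with $C_\alpha$ independent of $d$ and $n$.

Let $\psi_M(u)$ equal $u^\alpha$ on $[0,M]$ and follow its tangent beyond $M$. Then

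$$\psi_M(u)\le u^\alpha\le\psi_M(u)+u^{2\alpha}/M^\alpha,$$

and $(u,v)\mapsto v\,\psi_M(u/v)$ is Lipschitz. Therefore, uniformly over neighbors,

$$\mathbb E_Q(P/Q)^\alpha\le\mathbb E_{Q'}(P'/Q')^\alpha+o(1)+C_\alpha/M^\alpha.$$

Letting $d\to\infty$ and then $M\to\infty$ gives $D_\alpha(P\|Q)\le\alpha\rho'+o(1)$.

Fix $1<\kappa<\rho/\rho'$. Apply this bound at the finitely many orders $\kappa,\kappa^2,\dots$, up to the first one exceeding $\omega$. Since $D_\alpha$ is nondecreasing in $\alpha$, the scheme is $(\rho,\omega)$-private for large $d$. Finally let $\mathsf r'\uparrow\mathsf r$ and $\rho'\uparrow\rho$. ∎

### Proof of Theorem 4

Take $N=d$, $s=1$ and $n_0=\min\{n,\lceil\sqrt{d/\rho}\,\rceil\}$. Then $n_0^2\rho\le4d$ and $n_0/n\ge\min\{1,Ka\}$. By (F2) and Lemma 4(b),

$$I(\theta;\Pi)\le\frac{Kd}2\ln\Big(1+\frac{2n_0^2\rho}d\Big)\le4Kd.$$

With Lemma 4(a), this gives $I(X;\Pi,Z)\le8Kd+H$.

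The averages $Y_k=\frac1{n_0}\sum_iX_{k,i}$ are independent $\mathcal N(0,vI_d)$ vectors, where $v=1+1/n_0$. So $\sum_kI(Y_k;\Pi,Z)\le8Kd+H$. Let $G=(Kv)^{-1/2}\sum_kY_k\sim\mathcal N(0,I_d)$. By Lemma 4(c), (F1) and Jensen's inequality,

$$\mathrm{mmse}(G\mid\Pi,Z)=\frac1{Kv}\sum_k\mathrm{mmse}(Y_k\mid\Pi,Z)\ge d\,e^{-16-2H/(Kd)}.\tag{8}$$

Let $\mathcal W$ be the unit ball and $\kappa=\sqrt{v/(2K)}\le1$. Take the non-null records and their loss to be

$$x_{k,i}=\mathrm{clip}_1\Big(\frac{X_{k,i}}{8\sqrt{2d}}\Big),\qquad\ell(w;x)=\frac L2\Big(\frac\kappa2\|w\|^2-\langle w,x\rangle\Big).$$

This loss satisfies the assumptions of Section II. If $\bar x$ is the average of the non-null records, then $w^*=\mathrm{clip}_1(\bar x/\kappa)$.

Without the two clipping operations, $8\sqrt d\,w^*$ would equal $G$. By (F3), their distance in $L^2$ is at most

$$(1+1/\kappa)\sqrt2\,e^{-49d/4}\le\frac{e^{-8}}{2K},$$

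where we used $d\ge\max\{1,\ln K\}$. Since $H\le Kd\ln K$, this is at most half the square root of the right side of (8). The triangle inequality gives

$$\mathbb E\|\hat w-w^*\|^2\ge\frac{e^{-16-2H/(Kd)}}{256}.$$

Strong convexity gives $\Delta(\hat w)\ge\frac{Ln_0\kappa}{4n}\|\hat w-w^*\|^2$, and $\kappa\ge1/\sqrt{2K}$. This proves (3) on average over the random datasets, and hence for one of them. ∎
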